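\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Control Liouville Dynamic Mode Decomposition of Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Rosenfeld and Kamalapurkar for dynamic mode decomposition (DMD) with control Liouville operators. The theorem concerns polynomial control-affine systems under polynomial feedback, represented on Bargmann-Fock spaces with strictly ordered parameters. It states that finite-rank representations of the closed-loop total derivative operator converge in norm if three collections of functions have dense spans. The proof consists of one estimate on monomials and dominated convergence for a series. It uses no theory of compact operators and no intermediate Hilbert space. It is also observed that one of the three collections used in DMD, the kernel differences, never has a dense span. The conclusion is shown to hold for trajectory data under the other two density hypotheses alone, and these two can be satisfied.
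\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ynamic} mode decomposition (DMD) models a nonlinear system through a finite-rank approximation, computed from data, of a linear operator on a function space. For Koopman operators, such approximations are typically known to converge only in the strong operator topology \cite{KM}. In continuous time, trajectories can be embedded in a reproducing kernel Hilbert space (RKHS) as occupation kernels \cite{OK} and used to approximate the Liouville operator \cite{Liouville}. If the domain and the range of that operator are suitably chosen, then convergence in norm becomes available \cite{Singular}.

Rosenfeld and Kamalapurkar \cite{RK} extend this program to control-affine systems. They write the closed-loop total derivative as the product of a control Liouville operator, which encodes the plant, and a multiplication operator, which encodes the feedback. Their main result \cite[Theorem 1]{RK} is norm convergence of finite-rank representations of the product. It assumes polynomial dynamics and feedback, Bargmann-Fock spaces with strictly ordered parameters, and density of the spans of three collections of functions. The proof establishes compactness of the control Liouville operator and then applies a general approximation result for compact operators.

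In this paper, the theorem is proved directly. The control Liouville operator maps the normalized monomials to functions whose norms are summable. The approximation error is therefore bounded by a series whose terms tend to zero under a summable majorant, and dominated convergence finishes the proof. The argument is written for every state dimension and relies on no result from \cite{RK} or its predecessors.

A secondary contribution concerns the hypotheses. The kernel differences used in \cite{RK} are all orthogonal to the constant functions, so their span cannot be dense. The projection onto their span turns out to have no effect on the finite-rank representation, and as a result, that hypothesis can be deleted.

Section \ref{sec:problem} states the problem, and Section \ref{sec:operators} defines the operators and reviews earlier proofs. Section \ref{sec:proof} contains the entire proof of the theorem. Section \ref{sec:data} removes the hypothesis on kernel differences. Section \ref{sec:discussion} compares the proofs, and Section \ref{sec:conclusion} concludes.

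\section{Problem Statement}\label{sec:problem}
Throughout, $f:\mathbb{R}^n\to\mathbb{R}^n$, $g:\mathbb{R}^n\to\mathbb{R}^{n\times m}$, and $\mu:\mathbb{R}^n\to\mathbb{R}^m$ have polynomial entries, and $X\subset\mathbb{R}^n$ is compact. The data are Carath\'eodory solutions $\gamma_i:[0,T_i]\to X$, $i=1,2,\ldots$, of
\begin{equation}\label{eq:open}
\dot x=f(x)+g(x)u_i(t),
\end{equation}
where the inputs $u_i$ are bounded and measurable. The first $M$ trajectories determine a finite-rank representation of the total derivative $h\mapsto\frac{\partial h}{\partial x}F_\mu$ along the closed-loop vector field $F_\mu\coloneqq f+g\mu$. The task is to show that, for sufficiently rich data, this representation converges in operator norm as $M\to\infty$.

\section{Operators and Their Finite-rank Representations}\label{sec:operators}
This section fixes the notation, which follows \cite{RK}. Scalars may be real or complex, inner products are linear in the first argument, and $0\in\mathbb{N}$.

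\subsection{Bargmann-Fock Spaces}
For $a>0$, let $F^2_a$ be the Hilbert space of power series $h(x)=\sum_{\alpha\in\mathbb{N}^n}c_\alpha x^\alpha$ on $\mathbb{R}^n$ with
\[
\|h\|_a^2\coloneqq\sum_\alpha|c_\alpha|^2a^{|\alpha|}\alpha!<\infty .
\]
It is the RKHS of the kernel $\exp(x^\top y/a)$, and the normalized monomials $e^a_\alpha\coloneqq x^\alpha/\sqrt{a^{|\alpha|}\alpha!}$ form an orthonormal basis. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:point}
|h(x)|\le\sum_\alpha|c_\alpha x^\alpha|\le\|h\|_a\exp\left(\frac{\|x\|_2^2}{2a}\right).
\end{equation}
Thus the power series converge everywhere and can be differentiated term by term, and convergence in norm implies pointwise convergence.

Fix parameters that satisfy
\begin{equation}\label{eq:order}
0<\rho_r<\rho_j<\rho_d,\qquad j=1,\ldots,m+1.
\end{equation}
Let $\tilde H_d\coloneqq F^2_{\rho_d}$, $\tilde H_r\coloneqq F^2_{\rho_r}$, and $H\coloneqq F^2_{\rho_1}\oplus\cdots\oplus F^2_{\rho_{m+1}}$. Elements of $H$ are written as row vectors, so that $H$ is the vector-valued RKHS with the diagonal kernel used in \cite{RK}. The statement in \cite{RK} also names a parameter between $\max_j\rho_j$ and $\rho_d$. Such a parameter exists under \eqref{eq:order}, and it plays no role here.

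\subsection{The Operators and the Data}
The control Liouville operator $A=A_{f,g}$ and the multiplication operator $B=M_{\overline\mu}$ act on $h\in\tilde H_d$ and $v\in H$ by
\[
Ah\coloneqq\frac{\partial h}{\partial x}\begin{bmatrix}f&g\end{bmatrix},\qquad
Bv\coloneqq v\begin{bmatrix}1\\ \mu\end{bmatrix},
\]
so that $BAh=\frac{\partial h}{\partial x}F_\mu$. Section \ref{sec:proof} shows that $A:\tilde H_d\to H$ and $B:H\to\tilde H_r$ are everywhere defined and bounded.

Given sequences $\{d_i\}\subset\tilde H_d$, $\{\beta_i\}\subset H$, and $\{r_i\}\subset\tilde H_r$, let $P_{d^M}$, $P_{\beta^M}$, and $P_{r^M}$ be the orthogonal projections onto the spans of their first $M$ members. The error of the finite-rank representation is
\[
E_M\coloneqq BA-P_{r^M}BP_{\beta^M}AP_{d^M}:\tilde H_d\to\tilde H_r.
\]
In DMD, the three sequences are the \emph{kernel differences}, the \emph{control occupation kernels}, and the \emph{occupation kernels} of the data. They are defined by requiring that, for all $h\in\tilde H_d$, $v\in H$, and $w\in\tilde H_r$,
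\begin{equation}\label{eq:data}
\begin{gathered}
\langle h,d_i\rangle=h(\gamma_i(T_i))-h(\gamma_i(0)),\\
\langle v,\beta_i\rangle=\int_0^{T_i}v(\gamma_i(t))\begin{bmatrix}1\\u_i(t)\end{bmatrix}\mathrm{d}t,\qquad
\langle w,r_i\rangle=\int_0^{T_i}w(\gamma_i(t))\,\mathrm{d}t.
\end{gathered}
\end{equation}
These functionals are bounded by \eqref{eq:point}, so the representers exist.

\subsection{Related Work}\label{sec:related}
The proof in \cite{RK} has five ingredients:
\begin{enumerate}
\item compactness of differentiation into an intermediate Bargmann-Fock space \cite[Proposition 7]{RK};
\item boundedness of polynomial multipliers \cite[Proposition 8]{RK}, taken from \cite[Lemma 3.2]{Singular};
\item a vector-valued version of the multiplier bound \cite[Proposition 9]{RK};
\item an approximation lemma for finite-rank operators \cite[Lemma 1]{RK}, taken from \cite{Liouville};
\item a five-term error estimate involving auxiliary finite-rank approximants of $A$ \cite[Proposition 10]{RK}.
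\end{enumerate}
The later results for autonomous systems \cite{OKR} and for open-loop systems \cite{Affine} follow the same route. The last two ingredients can be shortened using a standard fact: if $K$ is compact and orthogonal projections $P_M$ tend strongly to the identity, then $\|(I-P_M)K\|\to0$. The fact is applied to an operator and to its adjoint, as in \cite[proof of Proposition 4.14]{XSI}. That variant, the shortest known to the author, still needs the first three ingredients.

The tools used below are classical. Ratios of norms of monomials are also computed in \cite[Lemma 3.2]{Singular} and \cite[Proposition 7]{RK}. Summing such ratios is the idea behind the Grothendieck-Pietsch criterion for nuclearity \cite{Pietsch}. The passage from strong convergence to norm convergence by way of a summable rank-one expansion is familiar from the theory of trace ideals (cf.\ \cite{Grumm,Simon}). These sources are cited for credit only, and none of their results is assumed.

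\section{A Dominated Convergence Approach}\label{sec:proof}
In this section, one estimate is proved and the convergence theorem is read off from it.

\subsection{Summability on Monomials}
The following proposition treats differentiation and multiplication together.

\begin{proposition}\label{prop:sum}
If $0<b<a$ and $L=p_0+\sum_{i=1}^np_i\frac{\partial}{\partial x_i}$ has polynomial coefficients, then $\sum_\alpha\|Le^a_\alpha\|_b<\infty$, and $L$ is a bounded operator from $F^2_a$ to $F^2_b$.
\end{proposition}
\begin{proof}
By linearity, it suffices to consider $L=x^\kappa\partial^\lambda$ with $\kappa,\lambda\in\mathbb{N}^n$ and $|\lambda|\le1$. Let $k=|\alpha|$. Either $Lx^\alpha=0$, or $Lx^\alpha=c\,x^{\alpha+\kappa-\lambda}$ with $1\le c\le k+1$. In the second case,
\[
\|Le^a_\alpha\|_b^2
=c^2\,b^{|\kappa|-|\lambda|}\,\frac{(\alpha+\kappa-\lambda)!}{\alpha!}\left(\frac ba\right)^{k}
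\le b^{|\kappa|-|\lambda|}\,(k+|\kappa|+1)^{|\kappa|+2}\left(\frac ba\right)^{k},
\]
because $(\alpha+\kappa)!/\alpha!$ is a product of $|\kappa|$ factors, each at most $k+|\kappa|$. At most $(k+1)^n$ multi-indices have $|\alpha|=k$, and $b/a<1$, so $\sum_\alpha\|Le^a_\alpha\|_b<\infty$.

For $h\in F^2_a$, the series $\sum_\alpha\langle h,e^a_\alpha\rangle Le^a_\alpha$ therefore converges in $F^2_b$ to a function of norm at most $\|h\|_a\sum_\alpha\|Le^a_\alpha\|_b$. By termwise differentiation, that function is $Lh$.
\end{proof}

\subsection{Convergence of the Finite-rank Representation}
The following is \cite[Theorem 1]{RK}. The sequences are allowed to be arbitrary; they need not have the form \eqref{eq:data} or be linearly independent.

\begin{theorem}\label{thm:main}
Let $f$, $g$, and $\mu$ have polynomial entries, and let \eqref{eq:order} hold. If the spans of $\{d_i\}$, $\{\beta_i\}$, and $\{r_i\}$ are dense in $\tilde H_d$, $H$, and $\tilde H_r$, respectively, then
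\[
\lim_{M\to\infty}\left\|M_{\overline\mu}A_{f,g}-P_{r^M}M_{\overline\mu}P_{\beta^M}A_{f,g}P_{d^M}\right\|=0
\]
in the norm of operators from $\tilde H_d$ to $\tilde H_r$.
\end{theorem}
\begin{proof}
Write $e_\alpha\coloneqq e_\alpha^{\rho_d}$. Proposition \ref{prop:sum} applies to each of the $m+1$ components of $A$, with $(a,b)=(\rho_d,\rho_j)$, and to each of the $m+1$ summands of $B$, with $(a,b)=(\rho_j,\rho_r)$. Hence $A$ and $B$ are bounded and $\sum_\alpha\|Ae_\alpha\|<\infty$.

By density, the three sequences of projections tend pointwise to the identity. Since projections are contractions, $B_M\coloneqq P_{r^M}BP_{\beta^M}$ satisfies $\|B_M\|\le\|B\|$ and $B_Mv\to Bv$ for every $v\in H$. Expanding $h$ and $P_{d^M}h$ in the basis $\{e_\alpha\}$ gives
\begin{equation}\label{eq:series}
E_Mh=\sum_\alpha\Big(\langle h,e_\alpha\rangle\,(B-B_M)Ae_\alpha+\langle h,e_\alpha-P_{d^M}e_\alpha\rangle\,B_MAe_\alpha\Big),
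\end{equation}
and as a result,
\begin{equation}\label{eq:bound}
\|E_M\|\le\sum_\alpha\Big(\|(B-B_M)Ae_\alpha\|+\|e_\alpha-P_{d^M}e_\alpha\|\,\|B_MAe_\alpha\|\Big).
\end{equation}
Each summand tends to zero as $M\to\infty$ and is at most $3\|B\|\|Ae_\alpha\|$. By dominated convergence, $\|E_M\|\to0$.
\end{proof}

\begin{remark}
The trace norm of a rank-one operator $h\mapsto\langle h,y\rangle z$ is $\|y\|\|z\|$. By \eqref{eq:series}, the right-hand side of \eqref{eq:bound} thus bounds the trace norm of $E_M$, and the convergence holds in that norm as well.
\end{remark}

\section{Convergence for Trajectory Data}\label{sec:data}
In this section, the sequences are given by \eqref{eq:data}. The constant function $1$ belongs to $\tilde H_d$, and $\langle1,d_i\rangle=0$ for every $i$. Consequently, no data set satisfies the density hypothesis on the kernel differences in \cite[Theorem 1]{RK}. The same hypothesis appears in \cite[Theorem 5]{OKR} and \cite[Theorem 1]{Affine}. The next theorem shows that the conclusion of Theorem \ref{thm:main} holds without it.

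\begin{theorem}\label{thm:data}
Let $f$, $g$, and $\mu$ have polynomial entries, let \eqref{eq:order} hold, and let $d_i$, $\beta_i$, and $r_i$ be given by \eqref{eq:data}. Then $P_{\beta^M}AP_{d^M}=P_{\beta^M}A$ for every $M$. If the spans of $\{\beta_i\}$ and $\{r_i\}$ are dense in $H$ and $\tilde H_r$, respectively, then $\|E_M\|\to0$.
\end{theorem}
\begin{proof}
For $h\in\tilde H_d$, the function $h\circ\gamma_i$ is absolutely continuous. By \eqref{eq:open} and the chain rule,
\begin{equation}\label{eq:ftc}
\langle Ah,\beta_i\rangle=\int_0^{T_i}\frac{\mathrm{d}}{\mathrm{d}t}h(\gamma_i(t))\,\mathrm{d}t=\langle h,d_i\rangle .
\end{equation}
Applied to $h-P_{d^M}h$, this identity shows that $A(h-P_{d^M}h)$ is orthogonal to $\beta_1,\ldots,\beta_M$, which is the first claim. Hence $E_M$ is unchanged if $P_{d^M}$ is replaced by the identity. The proof of Theorem \ref{thm:main} then applies, with the second terms in \eqref{eq:series} and \eqref{eq:bound} equal to zero.
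\end{proof}

Identity \eqref{eq:ftc} is \cite[Proposition 3]{RK}. The redundancy of $P_{d^M}$ is implicit in the model formulas of \cite{RK,OKR,Affine}, which do not involve the kernel of $\tilde H_d$.

The two remaining hypotheses can be met whenever $X$ has an interior point. The following proposition adapts the short-trajectory argument of \cite[Proposition 3]{Affine}.

\begin{proposition}\label{prop:rich}
Let $S$ be a countable dense subset of a nonempty open set $U\subset X$, and let $V\subset\mathbb{R}^m$ consist of $0$ and the standard basis vectors. Suppose that for each $x\in S$ and $u\in V$, the data include trajectories of arbitrarily small positive duration that start at $x$ under the constant input $u$. Then the spans of $\{\beta_i\}$ and $\{r_i\}$ are dense in $H$ and $\tilde H_r$, respectively.
\end{proposition}
\begin{proof}
Let $v\in H$ be orthogonal to every $\beta_i$, and fix $x\in S$ and $u\in V$. Dividing $\langle v,\beta_i\rangle=0$ by $T_i$ and letting $T_i\to0$ along the corresponding trajectories yields $v(x)\begin{bmatrix}1&u^\top\end{bmatrix}^\top=0$. These $m+1$ column vectors form a basis, so $v$ vanishes on $S$, and by continuity on $U$. Since $v$ is analytic, $v=0$. The same argument, without the column vector, applies to $\{r_i\}$.
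\end{proof}

Such a countable data set exists by local existence of solutions of \eqref{eq:open}.

Finally, let $h_{\mathrm{id},k}(x)\coloneqq x_k$, and let $\hat F_{\mu,M}$ be the identified vector field, whose $k$-th component is $P_{r^M}BP_{\beta^M}AP_{d^M}h_{\mathrm{id},k}$. Uniform convergence of the model \cite[Corollary 1]{RK} also survives the deletion of the hypothesis.

\begin{corollary}
Under all the hypotheses of either Theorem \ref{thm:main} or Theorem \ref{thm:data},
\[
\sup_{x\in X}\big\|\hat F_{\mu,M}(x)-F_\mu(x)\big\|_2\le\sqrt{n\rho_d}\,\max_{x\in X}\exp\left(\frac{\|x\|_2^2}{2\rho_r}\right)\|E_M\|\to0 .
\]
\end{corollary}
\begin{proof}
The $k$-th component of $F_\mu-\hat F_{\mu,M}$ is $E_Mh_{\mathrm{id},k}$, and $\|h_{\mathrm{id},k}\|_{\rho_d}=\sqrt{\rho_d}$. The bound follows from \eqref{eq:point}.
\end{proof}

\section{Discussion}\label{sec:discussion}
The earlier proofs start from geometric decay on monomials and retain from it only compactness and boundedness. A separate argument is then needed to make the convergence of the projections uniform over the unit ball. Retaining summability instead makes that argument unnecessary, because the supremum over the unit ball is taken in \eqref{eq:bound} before any limit in $M$. Proposition \ref{prop:sum} replaces the first three ingredients listed in Section \ref{sec:related}, and \eqref{eq:bound} replaces the last two. The intermediate space, the auxiliary approximants, and the adjoint of $A$ do not appear.

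The argument uses the structure of the spaces in Theorem \ref{thm:main}, and it does not reprove the auxiliary statement \cite[Proposition 10]{RK} for arbitrary compact operators. As in \cite{RK}, the data and the integrals are taken to be exact, and no rate of convergence in $M$ is claimed.

\section{Conclusion}\label{sec:conclusion}
For polynomial systems and feedback laws on Bargmann-Fock spaces ordered as in \eqref{eq:order}, the convergence theorem for control Liouville DMD follows from one monomial estimate and dominated convergence. For trajectory data, it suffices that the control occupation kernels and the occupation kernels have dense spans, and these two conditions are attainable when $X$ has nonempty interior.

\end{document}
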